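# Efficient Estimation on Sparse Colourful Graphs with Two Communities, Down to the Kesten–Stigum Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

*Two hidden sides, a sparse and coloured graph;*
*some labels will be wrong, do what we may.*
*Yet past the threshold every colour's law*
*is learned at root-n speed. We find the price.*

We study the stochastic block model with two equally likely communities, finitely many edge colours and bounded average degree. Every colour occurs at a positive rate both within and between communities. At every parameter strictly above the Kesten–Stigum threshold we prove local asymptotic normality, give a formula for the Fisher information of the unlabelled graph, and construct a polynomial-time estimator that attains it.

## 1 Preliminary

The nodes of a graph $G$ carry independent uniform labels $\sigma_1,\dots,\sigma_n\in\{\pm1\}$. Given the labels, each pair independently receives a colour $A_{uv}\in\{0,\dots,L\}$, where $0$ means no edge and $L$ is fixed. Colour $l\ge1$ has probability
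$$P_l=\frac{d_l(1+\lambda_l)}{n}\ \text{ if }\sigma_u=\sigma_v,\qquad Q_l=\frac{d_l(1-\lambda_l)}{n}\ \text{ otherwise.}$$
The parameter is $\theta=(d,\lambda)\in(0,\infty)^L\times(-1,1)^L$. The case $L=1$ is the ordinary sparse block model. Put
$$\tau=\sum_l d_l\lambda_l^2,\qquad \Theta=\{\theta:\tau>1\}.$$
The Kesten–Stigum threshold is $\tau=1$. Below it the model is contiguous to the one with $\lambda=0$, so $\lambda$ cannot be estimated consistently [8, 9].

The manuscript [1] and the paper [13] ask what it costs not to know $P,Q$ when estimating $\sigma$. Section 5 of [1] meets the reverse question. It estimates $P,Q$ by counting colours in an estimated clustering, and each misclassified node adds bias. At bounded degree a positive fraction of the nodes must be misclassified, so this bias does not vanish.

Our goal is to determine exactly what it costs not to know $\sigma$ when estimating $P,Q$. When the degree grows faster than $\log n$, all labels can be recovered and the cost is zero [3]. At bounded degree, [9] gives a consistent estimator from cycle counts, and [4] proposes on heuristic grounds to learn the parameters by belief propagation. Fisher information in the sparse model is also studied in [6]. We know of no earlier proof of local asymptotic normality or of efficiency at bounded degree, even for $L=1$. Theorem 4.1 gives both on all of $\Theta$. We do not treat $\tau=1$, $|\lambda_l|=1$, or more than two communities.

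Throughout, $\mathcal K$ is an arbitrary compact subset of $\Theta$. Constants and the symbols $o,O,o_P,O_P$ are uniform over $\theta\in\mathcal K$. Algorithms may depend on $\mathcal K$.

## 2 Estimation Under the Oracle Setting

Our oracle knows $\sigma$. Let $S$ be the gradient in $\theta$ of the log-likelihood of $(\sigma,A)$, and let $N_l$ count the edges of colour $l$.

**Proposition 2.1.** *Up to terms bounded in $L^2$,*
$$S_{d_l}=\frac{N_l}{d_l}-\frac n2,\qquad S_{\lambda_l}=\sum_v s_{v,l},\qquad s_{v,l}=\frac12\sum_{u:A_{uv}=l}\frac{\sigma_u\sigma_v}{1+\lambda_l\sigma_u\sigma_v}.$$
*Also $\mathbb E|S|^2=O(n)$. For fixed $h$, the log-likelihood ratio of $\theta+th/\sqrt n$ against $\theta$ is $O_P(1)$, uniformly in $t\in[0,1]$. In particular these laws are mutually contiguous.*

*Proof.* A non-edge contributes $\log\big(1-n^{-1}\sum_ld_l(1+\lambda_l\sigma_u\sigma_v)\big)$. The sum of $\sigma_u\sigma_v$ over non-edges is $\frac12((\sum_v\sigma_v)^2-n)+O(\sum_l N_l)$, which is $O(n)$ in $L^2$. Differentiation gives the formulas. Given $\sigma$, the score is a sum of $\binom n2$ independent centred terms of variance $O(1/n)$. The Hessian is $O(n+\sum_lN_l)$ near $\theta$, so Taylor's theorem gives the last claims. □

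The oracle's information per node about $\lambda$ is therefore
$$J^{\rm or}=\operatorname{diag}\Big(\frac{d_l}{2(1-\lambda_l^2)}\Big).$$

## 3 Root-n Estimation in the General Setting

From now on only $A$ is observed. Choose $\varepsilon_0>0$ with $(1-3\varepsilon_0)\tau>1$ on $\mathcal K$, and let $0<\varepsilon\le\varepsilon_0$. Set aside three sets $V_1,V_2,V_3$ of $\lfloor\varepsilon n\rfloor$ nodes, and call the rest $V_0$. The graph $G[V_0]$ follows our model with parameter $(|V_0|d/n,\lambda)$. This lies in a compact set $\mathcal K'\subset\Theta$ that does not depend on $\varepsilon$.

For $\delta\in(0,1]$, *$\delta$-hints* are signs $\omega_v$ such that the $\omega_v\sigma_v$ are i.i.d. with mean $\delta$ and independent of $(\sigma,A)$.

**Proposition 3.1.** *There is a polynomial-time estimator with $\tilde\theta-\theta=O_P(n^{-1/2})$.*

**Proposition 3.2.** *For each $\varepsilon$ there are $\delta\in(0,1)$ and a polynomial-time randomized map from $A$ to signs $(\hat\omega_v)_{v\in V_0}$ with the following property. For every $\eta>0$ there is $\eta'>0$ such that, for large $n$, any event about $(\sigma,G[V_0],\omega)$ that is invariant under $\omega\to-\omega$ and has probability at most $\eta'$ for $\delta$-hints has probability at most $\eta$ for $\hat\omega$.*

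### 3.1 Proof

The edge counts of $G[V_0]$ give $\tilde d=d+O_P(n^{-1/2})$.

**Passing guesses to fresh nodes.** Let $W$ be one of the four sets. Let $z\in[-1,1]^W$ satisfy $\sum_W z_u=O_P(\sqrt n)$, and fix a colour $l$. Consider a node $v\notin W$ whose pairs with $W$ have not been examined.

- Put $\xi_v=z_u$ if $u$ is the only colour-$l$ neighbour of $v$ in $W$. Otherwise put $\xi_v=0$.
- Put $\zeta_v=z_uz_{u'}$ if there are exactly two such neighbours $u,u'$. Otherwise put $\zeta_v=0$.

Write $p=e^{-d_l|W|/n}$ and $b=p\,d_l\lambda_l\,n^{-1}\sum_Wz_u\sigma_u$. Summing over the possible neighbours shows that, given $\sigma$ and everything examined so far,
$$\mathbb E\xi_v=b\sigma_v+O_P(n^{-1/2}),\qquad \mathbb E\zeta_v=\frac{b^2}{2p}+O_P(n^{-1/2}).\tag{3.1}$$
Both errors are at most $C(1+|\sum_Wz_u|+|\sum_W\sigma_u|)/n$. Different nodes $v$ are conditionally independent. So the average of $\zeta_v$ over a fresh set gives an estimate $\hat b^2=b^2+O_P(n^{-1/2})$.

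**A first guess.** Fix $(d,\lambda)\in\mathcal K'$ and choose $t<1$ with $\theta^*=(d,t\lambda)\in\Theta$. Keep each edge of colour $l$ with probability $p_l$, and give each uncoloured pair colour $l$ with probability $c_l/|V_0|$. Up to $O(1/n)$, this replaces $d_l$ by $p_ld_l+c_l$ and $d_l\lambda_l$ by $p_ld_l\lambda_l$. Every parameter near $(d,\lambda)$ can be moved to $\theta^*$ in this way, taking $p_l=0$ when $\lambda_l=0$.

Parameter errors of order $1/n$ change the law by $o(1)$ in total variation. Finitely many targets $\theta^*$ serve all of $\mathcal K'$. Try each of them, with all $(p_l,c_l)$ in a bounded grid of mesh $1/n$, and run the algorithm of Theorem 9.1. This gives polynomially many labellings of $V_0$. With probability tending to one, one of them has overlap bounded away from zero.

Subtract from each labelling its mean and divide by two. Choose the resulting vector $z$ and the colour $l$ that maximize $\sum_{V_3}\zeta_v$. By (3.1), Hoeffding's inequality and a union bound, the chosen $|b|$ is bounded away from zero with probability tending to one. The same then holds for $|\lambda_l|$.

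**Proposition 3.1.** Pass $z$ to $V_1$ and $V_2$. For each colour $k$, the statistic
$$\frac{n}{|V_1||V_2|}\sum_{v\in V_1,\,w\in V_2}\xi_v\xi_w\mathbf 1(A_{vw}=k)$$
has conditional variance $O(1/n)$ and conditional mean $d_k\lambda_kb^2+O_P(n^{-1/2})$. Divide it by $\tilde d_k\hat b^2$ to get $\tilde\lambda_k$.

**Proposition 3.2.** Start again from $z$. Pass it to $V_1$, and pass the resulting $\xi$ to $V_2$. By (3.1), each new vector has sum $O_P(\sqrt n)$, and its $|b|$ is bounded below by a positive constant depending on $\varepsilon$.

Now take $W=V_2$, and let $\delta$ be half this constant. Compute $\hat b>0$ from the pairs between $V_2$ and $V_3$. Compute $\xi_v$ for $v\in V_0$ from the unused pairs between $V_2$ and $V_0$. Draw $\hat\omega_v$ with mean $\delta\xi_v/\hat b$, which is possible with probability tending to one.

Given $\sigma$ and everything examined before the last pass, these signs are independent. Their means are $\operatorname{sign}(b)\,\delta\sigma_v+O_P(n^{-1/2})$, uniformly in $v$. Hence the conditional $\chi^2$-divergence of $\operatorname{sign}(b)\hat\omega$ from $\delta$-hints is $O_P(1)$. Cauchy–Schwarz finishes the proof. □

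## 4 Efficient Estimation

Write $x\oplus y=(x+y)/(1+xy)$, with an empty $\oplus$-sum equal to $0$. Given hints, define the belief propagation messages
$$m_v^0(G)=\delta\omega_v,\qquad m_v^{s+1}(G)=\bigoplus_{u\sim v}\lambda_{A_{uv}}m_u^s(G-v).$$
For a depth $R$, put $m_u=m^R_u(G-v)$ and $y_u=\bigoplus_{w\sim v,\,w\ne u}\lambda_{A_{wv}}m_w$, and define
$$\Phi_{v,l}=\frac12\sum_{u:A_{uv}=l}\frac{m_uy_u}{1+\lambda_lm_uy_u},\qquad U^{R,\delta}=\sum_v\Phi_v\in\mathbb R^L.$$

The local limit of $G$ is a tree $\mathcal T$ with root $o$ and uniform $\sigma_o$. Each node has $\mathrm{Poisson}(d_l)$ children along edges of colour $l$. A child's label is its parent's label times an independent sign of mean $\lambda_l$. The root message $m^{s,\delta}=m_o^s(\mathcal T)$ is the posterior mean of $\sigma_o$ given the coloured tree and the hints at depth $s$. Proposition 5.2 shows that it has a limit $m^\infty$ that does not depend on $\delta$. Let $\nu$ be the law of this limit.

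Let $\mathcal B$ be the space of bounded odd analytic functions on the open unit disc, with the supremum norm. With $y\sim\nu$, set
$$\mathcal M_lB(x)=\mathbb E\,\frac{(1-y^2)B(\lambda_lx\oplus y)}{1+\lambda_lxy},\qquad \mathcal M=\sum_ld_l\lambda_l\mathcal M_l,\qquad W_l(x)=\mathbb E\,\frac{xy^2}{1-\lambda_l^2x^2y^2}.$$
Proposition 5.3 shows that $1-\mathcal M$ is invertible on $\mathcal B$. With $m\sim\nu$, define
$$J_{lk}=\mathbf 1(l=k)\,\frac{d_l}2\,\mathbb E\big[mW_l(m)\big]+d_l\lambda_ld_k\,\mathbb E\big[m\,\big(\mathcal M_k(1-\mathcal M)^{-1}W_l\big)(m)\big].\tag{4.1}$$
Let $\mathcal I$ be the block diagonal matrix with blocks $\operatorname{diag}(1/(2d_l))$ and $J$.

The estimator has two stages and tuning constants $\varepsilon,R$.

**Stage 1. Obtain a rough estimate and hints.**

1. Compute $\tilde\lambda$ by Proposition 3.1.
2. Compute $\hat\omega$ by Proposition 3.2.

**Stage 2. Refine the estimate.**

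1. Let $\hat U(\lambda)$ be $U^{R,\delta}$ computed on $G[V_0]$ with the hints $\hat\omega$.
2. Output $\hat d_l=2N_l/n$ and $\hat\lambda=\tilde\lambda-\nabla\hat U(\tilde\lambda)^{-1}\hat U(\tilde\lambda)$.

**Theorem 4.1.** *Let $\mathcal K\subset\Theta$ be compact. Let $\ell_n$ be the log-likelihood of $A$ alone, and put $\Delta_n=\nabla\ell_n(\theta)/\sqrt n$. The following hold uniformly over $\theta\in\mathcal K$.*

1. *The matrix $\mathcal I$ is symmetric, positive definite and continuous in $\theta$.*
2. *We have $\Delta_n\Rightarrow N(0,\mathcal I)$, and for every fixed $h$,*
$$\ell_n(\theta+h/\sqrt n)-\ell_n(\theta)=h^\top\Delta_n-\tfrac12h^\top\mathcal Ih+o_P(1).$$
3. *For suitable sequences $\varepsilon_n\to0$ and $R_n\to\infty$ depending only on $\mathcal K$, the estimator runs in polynomial time and*
$$\sqrt n(\hat\theta-\theta)=\mathcal I^{-1}\Delta_n+o_P(1)\ \Rightarrow\ N(0,\mathcal I^{-1}).$$

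By Theorem 9.2, no estimator has smaller local asymptotic minimax risk for a bounded bowl-shaped loss, whatever its running time. So the exact cost of not knowing the communities is that $J^{\rm or}$ is replaced by $J$. The tuning sequences come from a diagonal argument and are not explicit.

The proof has three steps. Section 5 shows that belief propagation on the tree is stable throughout $\Theta$. Section 6 shows that $U^{R,\delta}$ forgets its hints to within $o(\sqrt n)$. Section 7 uses this twice. With perfect hints, $U$ has nearly the same conditional mean given $A$ as the oracle's score. With weak hints, it can be computed from $A$. It must therefore be close to the score of $A$.

## 5 Stability on the Tree

Fix $\delta\in(0,1]$, on which constants may depend, and write $m^s=m^{s,\delta}$. All message laws are symmetric. Given $\sigma_o$, the data below the children of the root form a Poisson process. For colour $l$, its intensity is $d_l(1+\lambda_l\sigma_om)$ times the unconditional law of the data, where $m$ is the child's message. Apply the Mecke formula and replace $\sigma_o$ by its posterior mean. This gives
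$$\mathbb E\sum_{u\sim o}F(\text{colour of }u,\ \text{data below }u,\ \text{other data})=\sum_ld_l\,\mathbb E\big[(1+\lambda_lmy)F(l,\mathcal D,\mathcal D')\big].\tag{5.1}$$
Here $\mathcal D,\mathcal D'$ are independent copies of the data of a child and of the root, with messages $m,y$.

### 5.1 A contraction constant

For a symmetric random variable $y\in[-1,1]$, define
$$\psi_y(x)=\mathbb E\frac{1-y^2}{1+xy}=\mathbb E\frac{1-y^2}{1-x^2y^2},\qquad \kappa_y(x)=\sum_ld_l\lambda_l^2\,\frac{1-x^2}{1-\lambda_l^2x^2}\,\psi_y(\lambda_lx).$$
Always $\kappa_y\le\tau$. The function $y\mapsto(1-y^2)/(1+xy)$ is concave. So basing a posterior mean on more data can only decrease $\kappa_y$.

**Proposition 5.1.** *There are $s_0$ and $\kappa<1$ such that $\kappa_{m^s}(x)\le\kappa$ for all $s\ge s_0$ and $|x|\le1$.*

*Proof.* Fix $|x|<1$. Write $\psi_s=\psi_{m^s}$ and
$$T(x)=\sum_ld_l\lambda_l^2\frac{1-x^2}{1-\lambda_l^2x^2}.$$
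We compare the Bayes estimator with a linear one, as in [5], but give $\sigma_o$ a prior with mean $x$. The minimum mean squared error at depth $s+1$ is then $(1-x^2)\psi_{s+1}(x)$.

Let $t_u=\lambda_{A_{ou}}m_u^s$ and $X=\sum_{u\sim o}t_u/(1+xt_u)$. The Poisson structure gives $\mathbb E[X\mid\sigma_o]=\text{const}+\Gamma\sigma_o$ and $\mathbb E\operatorname{Var}(X\mid\sigma_o)=\Gamma$, where
$$\Gamma=\sum_ld_l\lambda_l^2\,\mathbb E\frac{(m^s)^2}{1-\lambda_l^2x^2(m^s)^2}.$$
The best affine function of $X$ therefore has error $((1-x^2)^{-1}+\Gamma)^{-1}$. Moreover,
$$\frac{1-x^2m^2}{1-\lambda_l^2x^2m^2}\ge\frac{1-x^2}{1-\lambda_l^2x^2}\quad(|m|\le1),\qquad 1-\psi_s(x)=(1-x^2)\,\mathbb E\frac{(m^s)^2}{1-x^2(m^s)^2}.$$
Hence $(1-x^2)\Gamma\ge T(x)(1-\psi_s(x))$, and
$$\psi_{s+1}(x)\le\frac1{1+T(x)(1-\psi_s(x))}.\tag{5.2}$$
If $T=T(x)>1$, iteration gives
$$\frac1{1-\psi_s(x)}\le\frac T{T-1}+\frac{T^{-s}}{1-\psi_0(x)}.\tag{5.3}$$
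In particular, $q_s=\mathbb E(m^s)^2=1-\psi_s(0)$ is bounded below.

Let $s\to\infty$ and let $\theta$ converge in $\mathcal K$, along a sequence on which $m^s$ converges in law to some $y$. Since $\kappa_y(x)$ is jointly continuous in $\theta$, $x$ and the law of $y$, it suffices by compactness to show that $\kappa_y(x)<1$ for every $x\in[-1,1]$.

**Claim 1:** $T(x)\psi_y(x)\le1$ for $|x|<1$. This follows from (5.3) when $T(x)>1$, and from $\psi_y\le1$ otherwise.

**Claim 2:** $\tau\psi_y(0)<1$. At $x=0$ the affine estimator is $X/(1+\tau q_s)$. As $q_s$ is bounded below, there is $c>0$ such that, given $\sigma_o=1$, the number of children with $t_u>c$ is Poisson with mean at least $c$. With probability bounded below there are no other children. So the estimator exceeds $2$ with probability at least some $c'>0$. Clipping it to $[-1,1]$ gives $1-q_{s+1}\le(1+\tau q_s)^{-1}-c'$. By (5.3), $\liminf q_s\ge1-1/\tau$, which proves the claim.

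**Claim 3:** $\psi_y$ is strictly increasing in $|x|$. The event that the root has exactly one child shows that $\mathbb E[y^2(1-y^2)]>0$, which suffices.

Now $\kappa_y(\pm1)=0$, and $\kappa_y(0)<1$ by Claim 2. For other $x$, Claims 3 and 1 give $\kappa_y(x)<T(x)\psi_y(x)\le1$. □

### 5.2 Convergence of the messages

Write $\mathcal T-u$ for the tree with $u$ and its descendants removed, and $|u|$ for the depth of $u$.

**Proposition 5.2.** *There is $m^\infty$, not depending on $\delta$, such that for all $s$ and $j\ge1$,*
$$\mathbb E(m^{s,\delta}-m^\infty)^2\le C\kappa^s,\qquad \mathbb E\sum_{|u|=j}\big(m^s(\mathcal T)-m^s(\mathcal T-u)\big)^2\le C\kappa^j.$$

For one colour, independence of the limit from $\delta$ was proved for strong signal in [10], on a larger range in [2], and in general in [14]. We use the potential method of [2] with the entropy potential. Proposition 5.1 is what makes it work on all of $\Theta$.

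*Proof.* Let $H$ be the even function with $H(0)=0$ and $H''(x)=1/(1-x^2)$. Then $0\le H\le\log2$. For even $g$ put
$$\mathcal A_yg(x)=\sum_ld_l\,\mathbb E\big[(1+\lambda_lxy)g(\lambda_lx\oplus y)-g(y)\big].$$
This function is even and vanishes at $0$. Its second derivative is
$$\sum_ld_l\lambda_l^2\,\mathbb E\Big[\frac{(1-y^2)^2}{(1+\lambda_lxy)^3}\,g''(\lambda_lx\oplus y)\Big].$$
Since $1-(x\oplus y)^2=(1-x^2)(1-y^2)/(1+xy)^2$, we obtain
$$0\le g''\le cH''\quad\Longrightarrow\quad0\le(\mathcal A_yg)''\le c\,\kappa_yH''.\tag{5.4}$$

Let $(m,m')$ be either $(m^{s,1},m^{s,\delta})$ or $(m^{s,1},m^{s+1,1})$. In both cases $m'$ is a conditional expectation of $m$. So $D_s=\mathbb EH(m)-\mathbb EH(m')$ is at least $\frac12\mathbb E(m-m')^2$.

Let each child of the root independently report its message $m$ with probability $t$, and its message $m'$ otherwise. Call the resulting root message $y_t$. Differentiating in the Poisson intensity gives
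$$\frac d{dt}\mathbb EH(y_t)=\mathbb E\,\mathcal A_{y_t}H(m)-\mathbb E\,\mathcal A_{y_t}H(m').$$
The message $y_t$ is at least as informative as $m^{s+1,\delta}$ in the first case, and as $m^{s+2,\delta}$ in the second. So for $s\ge s_0$ the function $\kappa H-\mathcal A_{y_t}H$ is convex. Jensen's inequality gives $D_{s+1}\le\kappa D_s$. The two cases together prove the first bound.

For the second, put $I_j^s(g)=\mathbb E\sum_{|u|=j}[g(m^s(\mathcal T))-g(m^s(\mathcal T-u))]$. Given the coloured tree, $m^s(\mathcal T-u)$ is a conditional expectation of $m^s(\mathcal T)$. The quantity to be bounded is therefore $I_j^s(x^2)$. The same property and (5.1) give
$$I_j^s(g)=I_{j-1}^{s-1}(\mathcal A_{m^s}g)\quad(2\le j\le s),\qquad I_1^s(g)=\mathbb E\,\mathcal A_{m^s}g(m^{s-1}).$$
Apply (5.4) $j$ times, starting from $(x^2)''\le2H''$. At most $s_0$ of the factors exceed $\kappa$, and these are at most $\tau$. For $j>s$ the sum is zero. □

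It follows that $m^\infty$ satisfies the message recursion and that $\nu$ is weakly continuous in $\theta$.

### 5.3 The operator $\mathcal M$

For $s\ge1$, define $\mathcal M_l^{(s)}$ and $\mathcal M^{(s)}$ as in Section 4, with $y$ distributed as $m^s$. Fix $r>1$ with $r\max_l|\lambda_l|<1$ on $\mathcal K$. The map $z\mapsto z\oplus y$ preserves the unit disc. So all these operators map $\mathcal B$ boundedly into the bounded odd analytic functions on $|x|<r$. By Montel's theorem they are compact on $\mathcal B$.

**Proposition 5.3.** *The spectral radius of $\mathcal M$ is less than $1$, and $\mathcal M^{(s)}\to\mathcal M$ in norm. There is $\rho<1$ such that every product of $k$ consecutive $\mathcal M^{(s)}$ has norm at most $C\rho^k$.*

*Proof.* We first use the limiting messages. Let $b$ be a bounded odd real function. Perturbing each child's message in the direction $b(m_u)$ changes the root message at the rate
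$$\dot m=(1-m_o^2)\sum_{u\sim o}c_u,\qquad c_u=\frac{\lambda_{A_{ou}}b(m_u)}{1-\lambda_{A_{ou}}^2m_u^2}.$$
By (5.1), $\mathbb E[\dot mB(m_o)]=\mathbb E[b(m)\mathcal MB(m)]$. We claim that
$$\mathbb E\frac{\dot m^2}{1-m_o^2}\le\kappa\,\mathbb E\frac{b(m)^2}{1-m^2}.\tag{5.5}$$

Expand the square. By (5.1), the diagonal terms sum to $\mathbb E[\kappa_{m^\infty}(m)b(m)^2/(1-m^2)]$. It remains to show that the cross terms have a nonpositive sum.

Write $f=\operatorname{artanh}(\lambda_lm)$ and $Y=\operatorname{artanh}y$. Let $c$ be the coefficient $c_u$ of a child with colour $l$ and message $m$, and use primes for a second child. In the two-point Mecke formula, the weight is
$$\cosh(f+f'+Y)\operatorname{sech}f\operatorname{sech}f'\operatorname{sech}Y.$$
Also $1-m_o^2=\operatorname{sech}^2(f+f'+Y)$. Using $\operatorname{sech}h=\frac12\int e^{i\alpha h}\operatorname{sech}(\pi\alpha/2)\,d\alpha$, the cross terms sum to
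$$\frac12\int\operatorname{sech}\frac{\pi\alpha}2\,\Big(\sum_ld_l\,\mathbb E[c\,e^{i\alpha f}\operatorname{sech}f]\Big)^2\,\mathbb E[e^{i\alpha Y}\operatorname{sech}Y]\,d\alpha.$$
Both $c$ and $f$ are odd in $m$. The bracket is therefore purely imaginary, and its square is nonpositive. The last factor is positive, because $Y$ is compound Poisson given $\sigma_o$:
$$\mathbb E[e^{i\alpha Y}\operatorname{sech}Y]=\mathbb E[e^{(i\alpha-1)Y}\mid\sigma_o=1]=\exp\sum_ld_l\,\mathbb E[\operatorname{sech}f\cos\alpha f-1].$$
This proves (5.5).

Take $b=(1-x^2)\mathcal MB$ and apply Cauchy–Schwarz, treating real and imaginary parts on $(-1,1)$ separately. We get
$$\mathbb E[(1-m^2)|\mathcal MB(m)|^2]\le\kappa\,\mathbb E[(1-m^2)|B(m)|^2].$$
So if $\mathcal MB=zB$ with $|z|\ge1$, then $B$ vanishes on the support of $\nu$ in $(-1,1)$. That support contains a nonzero point. It is closed under $x\mapsto\lambda_lx$, since the root may have a single child. Hence it accumulates at $0$, and $B=0$ by analyticity. As $\mathcal M$ is compact, its spectral radius is less than $1$.

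For $\|B\|\le1$ we have $|B'(z)|\le1/(1-|z|^2)$. It follows that the integrand defining $\mathcal M_lB(x)$ is Lipschitz in $(y,\lambda_l)$, uniformly in $B$ and $|x|<r$. By Proposition 5.2, $\mathcal M^{(s)}\to\mathcal M$ uniformly on $\mathcal K$, and $\mathcal M$ is continuous in $\theta$.

At each $\theta$, some power $\mathcal M^k$ has norm below $1/2$. The same is then true of products of $k$ consecutive $\mathcal M^{(s)}$, for large $s$ and nearby parameters. A finite cover of $\mathcal K$ completes the proof. □

### 5.4 The information matrix

Let $J^{R,\delta}=-\mathbb E\,\nabla_\lambda\Phi_o(\mathcal T)$. The derivative also acts on the messages, with the data held fixed.

**Proposition 5.4.** *We have $\mathbb E\,\Phi_o(\mathcal T)=0$. As $R\to\infty$, $J^{R,\delta}\to J$ uniformly on $\mathcal K$. In particular $J$ is continuous.*

*Proof.* By (5.1), $\mathbb E\Phi_{o,l}=\frac12d_l\mathbb E[my]=0$. Let a dot denote $\partial/\partial\lambda_k$. Again by (5.1),
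$$J^{R,\delta}_{lk}=\frac{d_l}2\,\mathbb E\,\frac{\mathbf 1(l=k)m^2y^2-\dot my-m\dot y}{1+\lambda_lmy},$$
where $(m,\dot m)$ and $(y,\dot y)$ are independent, of depths $R$ and $R+1$. Let $W_l^{(s)}$ be $W_l$ computed with the law of $m^s$; it tends to $W_l$ in $\mathcal B$. By symmetry of the message laws,
$$J^{R,\delta}_{lk}=\mathbf 1(l=k)\frac{d_l}2\mathbb E[mW_l^{(R+1)}(m)]+\frac{d_l\lambda_l}2\Big(\mathbb E[\dot mW_l^{(R+1)}(m)]+\mathbb E[\dot yW_l^{(R)}(y)]\Big).$$
Differentiating the message recursion and using (5.1) gives
$$\mathbb E[\dot m^sB(m^s)]=\mathbb E[\dot m^{s-1}\mathcal M^{(s)}B(m^{s-1})]+d_k\,\mathbb E[m^{s-1}\mathcal M_k^{(s)}B(m^{s-1})].$$
Iterate down to $\dot m^0=0$. By Proposition 5.3 the resulting series is dominated by a geometric one, and it converges to $d_k\mathbb E[m\,\mathcal M_k(1-\mathcal M)^{-1}B(m)]$. □

## 6 Controlling the Fluctuations

Proposition 5.2 says that each summand of $U$ forgets its hints. On its own this would control the sum only to within $o(n)$. We need $o(\sqrt n)$.

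**Proposition 6.1.** *For every $\delta\in(0,1]$,*
$$\lim_{R,R'\to\infty}\ \limsup_{n\to\infty}\ \sup_{\theta\in\mathcal K}\ \frac1n\,\mathbb E\,|U^{R,1}-U^{R',\delta}|^2=0.$$
*Also $\limsup_n\sup_\theta n^{-1}\mathbb E|U^{R,1}|^2$ is bounded in $R$.*

### 6.1 A variance recursion

The *type* of a node is its ball of some fixed radius, with colours, labels and hints, up to isomorphism. Call $\varphi_v$ a *star function* if $|\varphi_v|\le C(1+\deg v)$ and it is determined by $(\sigma_v,\omega_v)$, the colours of the edges at $v$, and the types in $G-v$ of the corresponding neighbours. Define
$$\mathcal E(\varphi)=\mathbb E\varphi_o(\mathcal T)^2+\mathbb E\sum_{u\ne o}\big(\varphi_o(\mathcal T)-\varphi_o(\mathcal T-u)\big)^2.$$
For a type $\chi$ with root label $\sigma$, let $\mathcal T+(l,\chi)$ denote $\mathcal T$ with an extra child of that type attached by colour $l$. Put
$$\mathcal L\varphi(\chi)=\sum_ld_l\,\mathbb E\big[(1+\lambda_l\sigma_o\sigma)\big(\varphi_o(\mathcal T+(l,\chi))-\varphi_o(\mathcal T)\big)\big].$$
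Finally, write $\|\varphi\|_n^2=n^{-1}\operatorname{Var}\sum_v\varphi_v(G)$.

**Lemma 6.2.** *For a star function, $\|\varphi\|_n\le\mathcal E(\varphi)^{1/2}+\|\mathcal L\varphi\|_n+o(1)$.*

*Proof.* Generate the model from independent variables attached to nodes and to pairs. Let $E_v$ integrate out all variables that involve $v$. These are commuting orthogonal projections. They give an orthogonal decomposition $F=\sum_{D\subseteq[n]}F_D$, where $F_D=\prod_{v\in D}(1-E_v)\prod_{v\notin D}E_vF$. This yields the Efron–Stein inequality
$$\operatorname{Var}F\le\sum_D|D|\,\mathbb EF_D^2=\sum_u\mathbb E((1-E_u)F)^2\le\sum_u\mathbb E(F(G)-F(G-u))^2.\tag{6.1}$$

Split $\varphi_v=(1-E_v)\varphi_v+E_v\varphi_v$. The first part has components only on sets $D$ containing $v$. Cauchy–Schwarz within each $D$ gives
$$\mathbb E\Big(\sum_v(1-E_v)\varphi_v\Big)^2\le\sum_v\sum_D|D|\,\mathbb E(\varphi_v)_D^2\le n\big(\mathcal E(\varphi)+o(1)\big).$$
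The last step uses (6.1), with $\mathbb E\varphi_v^2$ for the term $u=v$, and Lemma 8.1.

We turn to the second part. For a measure $\pi$ on types, let $\Psi(\pi)$ be the mean of $\varphi_o$ when the neighbours of $o$ form a Poisson process of intensity $d_l(1+\lambda_l\sigma_o\sigma)\pi(d\chi)$. On measures of mass at most one, $\Psi$ has bounded first and second derivatives in total variation. At the type law $\pi_*$ of $\mathcal T$, its first derivative is $\mathcal L\varphi$.

Let $\pi_n$ give mass $1/n$ to the type of each node of $G$. Deleting $v$ changes $\pi_n$ by $O(\beta_v/n)$, where $\beta_v$ is the size of the ball around $v$. Replacing the edge indicators at $v$ by Poisson variables changes $E_v\varphi_v$ by $O(1/n)$. So $\sum_vE_v\varphi_v-n\Psi(\pi_n)$ is bounded in $L^2$.

Deleting a node $u$ changes $n\Psi(\pi_n)-n\int\mathcal L\varphi\,d\pi_n$ by at most
$$C\beta_u\big(\|\pi_n-\pi_*\|_{TV}+\beta_u/n\big).$$
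This tends to zero in $L^2$ by Lemma 8.1. By (6.1), that difference has variance $o(n)$. □

### 6.2 Proof of Proposition 6.1

By Proposition 5.4 and Lemma 8.1, the means of the statistics $U$ are $o(\sqrt n)$. So we need only bound variances. Fix a coordinate $l$.

**Claim 1.** *For $0\le k\le R$,*
$$\mathcal L^{k+1}\Phi_l=(\sigma-m^{R-k})B_k(m^{R-k}),$$
*where $B_k=\mathcal M^{(R-k+1)}B_{k-1}$. Higher powers of $\mathcal L$ give zero. The function $B_0$ is odd, analytic and bounded on $|x|<r$. As $R\to\infty$ it converges uniformly there to a limit that does not depend on $\delta$.*

Let $Z=\frac12\prod_u(1+\lambda_{A_{ou}}m_u)+\frac12\prod_u(1-\lambda_{A_{ou}}m_u)$. Then $\Phi_{o,l}=\frac12\partial_l\log Z$, where $\partial_l$ differentiates in $\lambda_l$ with the $m_u$ fixed. Let $y$ be the root message and put $y'=\partial_ly$, so that $|y'|\le C\deg o$.

An extra child with colour $j$, label $\sigma$ and message $m$ multiplies $Z$ by $1+\lambda_jmy$. It therefore increases $\Phi_{o,l}$ by
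$$\frac{m\,(\mathbf 1(j=l)y+\lambda_jy')}{2(1+\lambda_jmy)}.$$
Given the data, the weight in $\mathcal L$ has mean $1+\lambda_j\sigma y=(1+\lambda_jmy)+\lambda_j(\sigma-m)y$. The first summand contributes zero by symmetry. The second contributes $(\sigma-m)B_0(m)$, where
$$B_0(x)=\frac12\sum_jd_j\lambda_j\,\mathbb E\,\frac{xy\,(\mathbf 1(j=l)y+\lambda_jy')}{1+\lambda_jxy}.$$
The stated properties of $B_0$ follow from this formula and Proposition 5.2.

Next let $\varphi_o=(\sigma_o-m^s)B(m^s)$, with $B$ odd and $s\ge1$. The term subtracted in $\mathcal L\varphi$ is a multiple of $\mathbb E[(1-y^2)B(y)]=0$. For the other term, use
$$\mathbb E\big[(1+\lambda_j\sigma_o\sigma)\big(\sigma_o-(\lambda_jm\oplus y)\big)\mid y\big]=(\sigma-m)\frac{\lambda_j(1-y^2)}{1+\lambda_jmy}.$$
Thus $\mathcal L\varphi=(\sigma-m^{s-1})\mathcal M^{(s)}B(m^{s-1})$. When $s=0$, $\varphi$ does not depend on the neighbours, so $\mathcal L\varphi=0$. This proves Claim 1.

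All these functions are star functions. Let $\varphi$ be the difference of the summands of $U^{R,1}_l$ and $U_l^{R',\delta}$. Finitely many applications of Lemma 6.2 give
$$\|\varphi\|_n\le\sum_{k\ge0}\mathcal E(\mathcal L^k\varphi)^{1/2}+o(1).\tag{6.2}$$

**Claim 2.** *The $k$-th term of (6.2) is at most $C\rho^k$, uniformly in $R,R'$.*

By Proposition 5.3 and Cauchy's estimate, $(\sigma-x)B_k(x)$ is bounded and Lipschitz on $[-1,1]$ with constant $C\rho^k$. For $k\ge1$, the claim now follows from the second bound of Proposition 5.2.

For $k=0$, the function $\Phi_o$ is Lipschitz in each child's message with constant $C\deg o$. Squared changes in those messages are invariant under flipping all signs. Their law therefore depends on neither the root's label nor its edges, and the same bound applies.

**Claim 3.** *For fixed $k$, the $k$-th term of (6.2) tends to zero as $R,R'\to\infty$.*

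Put $g=\mathcal L^k\varphi$. By Claim 1 and Propositions 5.2 and 5.3, $g(\mathcal T)\to0$ in probability. Since $|g|\le C(1+\deg o)$, it also tends to zero in $L^4$.

As in Claim 2, nodes deeper than $j$ contribute at most $C\kappa^j$ to $\mathcal E(g)$. Let $Z_i$ be the number of nodes at depth $i$. By the Mecke formula, depth $i\le j$ contributes at most
$$2\,\mathbb E[Z_ig^2]+2\Big(\sum_ld_l\Big)\mathbb E[Z_{i-1}g^2],$$
which tends to zero by Cauchy–Schwarz. Letting $j\to\infty$ proves Claim 3.

Dominated convergence in (6.2) gives the first assertion. The second follows from (6.2) and Claim 2 applied to $\Phi_l$ alone. □

## 7 Identifying the Score

Differentiating the marginal likelihood gives $\nabla\ell_n=\mathbb E[S\mid A]$. By Proposition 2.1, $\partial_{d_l}\ell_n=N_l/d_l-n/2$ up to a term bounded in $L^2$. It remains to treat $\lambda$.

**Proposition 7.1.** *We have*
$$\lim_{R\to\infty}\ \limsup_{n\to\infty}\ \sup_{\theta\in\mathcal K}\ n^{-1/2}\,\mathbb E\,|\nabla_\lambda\ell_n-U^{R,1}|=0.\tag{7.1}$$
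*Moreover, for every $\eta>0$ there are $\varepsilon,R$ such that, for large $n$ and with probability at least $1-\eta$,*
$$|\hat U(\lambda)-\nabla_\lambda\ell_n|\le\eta\sqrt n,\qquad|n^{-1}\nabla\hat U(\lambda)+J|\le\eta.\tag{7.2}$$

*Proof.* **Claim 1.** *For fixed $R$, $\mathbb E[S_\lambda-U^{R,1}\mid A]=o(\sqrt n)$ in $L^1$.*

Let $\mathcal F_v$ be generated by $A$ and the labels at distance more than $R$ from $v$. Then $\mathbb E[s_v\mid\mathcal F_v]$ has the same conditional mean given $A$ as $s_v$. By Lemma 8.1, the nodes whose $(R+1)$-ball is not a tree contribute $o(\sqrt n)$ in $L^1$.

Suppose that this ball is a tree, of size $\beta_v$. Let $\Sigma_v$ be the sum of the labels within distance $R$ of $v$. Put $\bar\sigma=n^{-1}\sum_u\sigma_u$ and $\gamma=\sum_ld_l\lambda_l$. The conditional law of the inner labels is the posterior law on the tree, reweighted by the non-edge factor
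$$\exp\big(-\gamma\bar\sigma\Sigma_v+O(\beta_v^2/n)\big).$$
The error term allows us to freeze $\bar\sigma$ at its true value. Under the tree posterior, the mean of $s_v$ is $\Phi_v$. Taylor's theorem therefore gives
$$\mathbb E[s_v\mid\mathcal F_v]=\Phi_v-\gamma\bar\sigma c_v+O\big(\beta_v^C(\bar\sigma^2+1/n)\big),$$
where $c_v$ is the covariance of $s_v$ and $\Sigma_v$ under the tree posterior. Put $c_v=0$ when the ball is not a tree.

The local function $c_v$ changes sign when all labels do. So it has mean zero, and $\mathbb E|\sum_vc_v|^2=O(n)$ by Lemma 8.1. Since $\mathbb E\bar\sigma^4=O(n^{-2})$, both correction terms sum over $v$ to $O(1)$ in $L^1$. This proves Claim 1.

**Claim 2.** *For every $\eta>0$ there are $R_0$ and a choice of $\hat U$ such that, for every $R\ge R_0$ and all large $n$, $\mathbb P(|U^{R,1}-\hat U(\lambda)|>\eta\sqrt n)\le\eta$.*

We make three choices in order. "Small" means small in $L^2$ after division by $\sqrt n$.

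1. Apply Proposition 6.1 on $\mathcal K\cup\mathcal K'$ with $\delta=1$. Choose $R_0$ so that $U^{R,1}-U^{R_0,1}$ is small for all $R\ge R_0$, both on $G$ and on $G[V_0]$. This choice does not depend on $\varepsilon$.
2. By Lemma 8.1(d), choose $\varepsilon$ so that $U^{R_0,1}(G)-U^{R_0,1}(G[V_0])$ is small. Proposition 3.2 now supplies $\delta$.
3. By Proposition 6.1, choose $R'\ge R_0$ so that $U^{R',1}-U^{R',\delta}$ is as small as we wish on $G[V_0]$.

The last difference is invariant under $\omega\to-\omega$. By Proposition 3.2, it remains small in probability when $\hat\omega$ replaces $\omega$. This proves Claim 2, with $\hat U$ of depth $R'$.

Clip each coordinate of $\hat U(\lambda)$ at $\pm M\sqrt n$, and call the result $V$. It is a function of $A$ and of independent coins. By Claim 2 and the second assertion of Proposition 6.1,
$$\mathbb E\big|U^{R,1}-\mathbb E[U^{R,1}\mid A]\big|\le2\,\mathbb E|U^{R,1}-V|\le C\sqrt n\,(M^{-1}+\eta+M\eta).$$
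Take $M=\eta^{-1/2}$ and use Claim 1 to obtain (7.1). Together with Claim 2, this also gives the first half of (7.2).

For the second half, Lemma 8.1 and Proposition 3.2 give
$$|V_0|^{-1}\nabla\hat U(\lambda)=-J^{R',\delta}(|V_0|d/n,\lambda)+o_P(1).$$
By Proposition 5.4, it suffices to take $\varepsilon$ smaller in step 2 and $R'$ larger in step 3. □

### 7.1 Proof of Theorem 4.1

**The expansion.** Let $\theta_t=\theta+h_t/\sqrt n$, where $h_t$ runs over a fixed segment as $t\in[0,1]$. By (7.1) on a slightly larger compact set, the error in replacing $\nabla_\lambda\ell_n(\theta_t)$ by $U^{R,1}(\theta_t)$ is small in $L^1(\mathbb P_{\theta_t})$ after division by $\sqrt n$.

By Proposition 2.1, on an event of $\mathbb P_\theta$-probability arbitrarily close to one, all the densities $d\mathbb P_{\theta_t}/d\mathbb P_\theta$ of $(\sigma,A)$ exceed a fixed positive constant. By Fubini's theorem, the error integrated over $t$ is therefore small in $\mathbb P_\theta$-probability. The same argument applies to the $d$-coordinates.

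For fixed $R$, the first two $\lambda$-derivatives of $\Phi_v$ are bounded by a polynomial in the size of a ball. Taylor's theorem and Lemma 8.1 give, uniformly in $t$,
$$U^{R,1}(\theta_t)=U^{R,1}(\theta)-\sqrt n\,J^{R,1}(h_t)_\lambda+o_P(\sqrt n).$$
Also $N_l/(nd_l^2)\to1/(2d_l)$ in probability. Letting $n\to\infty$ and then $R\to\infty$ yields
$$\int_0^1\big|n^{-1/2}\nabla\ell_n(\theta_t)-\Delta_n+\mathcal Ih_t\big|\,dt=o_P(1).$$
The segment from $0$ to $h$ gives the expansion in part 2. The gradient integrates to zero around the triangle $0,h,h'$. Hence $h^\top\mathcal Ih'=h'^\top\mathcal Ih$, and $\mathcal I$ is symmetric. Its continuity was proved in Proposition 5.4.

**Normality.** We have $\mathbb E|\Delta_n|^2\le\mathbb E|S|^2/n=O(1)$. Pass to a subsequence on which $\theta$ converges and $\Delta_n\Rightarrow\Delta$. By contiguity, the limiting likelihood ratio has mean one. Thus $\mathbb Ee^{h^\top\Delta}=e^{h^\top\mathcal Ih/2}$ for every $h$, and $\Delta\sim N(0,\mathcal I)$.

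**Nondegeneracy.** Suppose $\mathcal Ih=0$ for some $h\ne0$. For every fixed $M$, the laws of $A$ at $\theta$ and $\theta+Mh/\sqrt n$ then have total variation distance tending to zero. The same holds for some $M_n\to\infty$ with $M_n=o(\sqrt n)$. This contradicts Proposition 3.1 on a compact neighbourhood of $\theta$.

**The estimator.** We use Le Cam's one-step argument [12]. For fixed $\varepsilon,R$, the second derivatives of $\hat U$ are $O_P(n)$ near $\lambda$, and $\tilde\lambda-\lambda=O_P(n^{-1/2})$. On the event (7.2), with $\eta$ small, Taylor's theorem gives
$$\sqrt n(\hat\lambda-\lambda)=\big(-n^{-1}\nabla\hat U(\lambda)\big)^{-1}n^{-1/2}\hat U(\lambda)+o_P(1).$$
This is within $C\eta(1+|\Delta_n|)+o_P(1)$ of $J^{-1}\nabla_\lambda\ell_n/\sqrt n$. Directly, $\sqrt n(\hat d_l-d_l)=2d_l\,\partial_{d_l}\ell_n/\sqrt n+o_P(1)$. All estimates are uniform on $\mathcal K$. So we may let $\eta\to0$ slowly with $n$, keeping $R_n\le\log\log n$. This gives the expansion in part 3.

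Stage 1 takes polynomial time, with an exponent that does not depend on $\varepsilon$. In Stage 2 we may stop if some degree exceeds $\log n$, an event of probability $o(1)$. Otherwise the messages and their derivatives take $n(\log n)^{O(R_n)}=n^{1+o(1)}$ arithmetic operations. □

## 8 Technical Lemmas

Call $\varphi_v$ *local* if it is determined by the type of $v$, for some fixed radius $k$, and is bounded by a polynomial in the size of that ball. The following facts are standard.

**Lemma 8.1.** *Fix $k$ and a local function $\varphi$.*

(a) *Ball sizes have bounded moments of every order. The type of a node is within $O(1/n)$ in total variation of the type of the root of $\mathcal T$.*

(b) *$\mathbb E\varphi_v(G)=\mathbb E\varphi_o(\mathcal T)+O(n^{-3/4})$ and $\operatorname{Var}\sum_v\varphi_v=O(n)$.*

(c) *The empirical law of the types converges in probability, in total variation, to the type law of $\mathcal T$.*

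(d) *$\operatorname{Var}\big(\sum_v\varphi_v(G)-\sum_{v\in V_0}\varphi_v(G[V_0])\big)\le C\sqrt\varepsilon\,n$.*

*Proof.* (a) Explore the ball one node at a time, revealing a label only when its node is reached. The exploration is dominated by a branching process with $\mathrm{Binomial}(n,C/n)$ offspring, which gives the moments.

After $j$ nodes have been reached, the remaining labels are independent with bias $O(j/n)$. The next offspring counts, by colour and label, are within $O(j/n)$ of their Poisson laws in total variation. An edge to an already reached node has probability $O(j/n)$. Sum these errors and use the second moment of the ball size.

(b) The mean follows from (a) and Hölder's inequality. Deleting $u$ changes the sum by at most a polynomial in the size of its $2k$-ball, so (6.1) bounds the variance.

(c) By (b), the frequency of each type converges. There are countably many types, and their laws on $\mathcal T$ are uniformly tight over $\mathcal K$.

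(d) Deleting $u$ changes the difference only if its $2k$-ball meets the complement of $V_0$. By exchangeability this has probability $O(\varepsilon)$, on average over $u$. Apply (6.1) and Cauchy–Schwarz. □

## 9 Reference Results

### 9.1 Existing Results from Literature

The only algorithm that we import is the following, due to Stephan and Massoulié [11].

**Theorem 9.1.** *For every fixed $\theta\in\Theta$ there are $c>0$ and a polynomial-time algorithm, which may use $\theta$, whose output $\hat\sigma\in\{\pm1\}^n$ satisfies $|\sum_v\hat\sigma_v\sigma_v|\ge cn$ with probability tending to one.*

The next result is the Hájek–Le Cam local asymptotic minimax theorem [12, Chapters 8 and 9]. It is used only to interpret Theorem 4.1.

**Theorem 9.2.** *Suppose that part 2 of Theorem 4.1 holds at $\theta$, with $\mathcal I$ positive definite. Let $w\ge0$ be bounded, with symmetric convex sublevel sets. Then every sequence of estimators $T_n$ satisfies*
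$$\lim_{M\to\infty}\liminf_{n\to\infty}\sup_{|\theta'-\theta|\le M/\sqrt n}\mathbb E_{\theta'}\,w\big(\sqrt n(T_n-\theta')\big)\ge\mathbb E\,w\big(N(0,\mathcal I^{-1})\big).$$

For a Poisson process $\Pi$ of finite intensity $\mu$, we used two facts from [7]. The Mecke formula states that $\mathbb E\sum_{x\in\Pi}F(x,\Pi-x)=\int\mathbb EF(x,\Pi)\,\mu(dx)$. The derivative of $\mathbb EF(\Pi)$ with respect to the intensity at $x$ is $\mathbb E[F(\Pi+x)-F(\Pi)]$.
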